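# Learning Observable POMDPs under Exogenous Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Many control problems combine two difficulties. The state is only partly observed, and the observations are entangled with a time-correlated process that the agent neither influences nor needs. We consider a finite POMDP whose observation symbols reach the learner through an unknown map driven by an arbitrary exogenous process. The learner has a finite class $\Phi$ that contains a decoder for the symbols, and has no simulator. For every $\gamma$-observable POMDP with $S$ states, $A$ actions, $O$ symbols and horizon $H$, we show that an $\varepsilon$-optimal policy can be learned with probability $1-\delta$ from $\exp(\mathcal O(\gamma^{-4}\log^4(SAOH/\varepsilon)))\log(|\Phi|/\delta)$ episodes. The dynamics may be arbitrarily stochastic, and the bound does not depend on the exogenous process. Whether polynomially many episodes suffice remains open.

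## 1. Introduction

In many control problems, the observations say too little about the controlled system and too much about everything else. A robot's camera shows only part of the robot's state. It also shows traffic and weather, which are correlated in time, irrelevant to the task and too complex to model. We ask whether such a system can be learned from ordinary episodes without paying exponentially in the horizon.

We use the following model. At the start of each episode, nature draws an *exogenous variable* $\omega$, independently of everything else. It contains the entire exogenous trajectory and any randomness used to render observations. From a fixed state $s_0$, for $t=0,\dots,H-1$, the learner takes an action $a_t\in[A]$ and

$$
s_{t+1}\sim T_t(\cdot\mid s_t,a_t),\qquad o_{t+1}\sim\mathbb O_{t+1}(\cdot\mid s_{t+1}),\qquad x_{t+1}=\chi_{t+1}(o_{t+1},\omega).
$$

There are at most $S$ hidden states at each time, and the *symbols* $o_t$ lie in $[O]$. The learner sees the *observation* $x_{t+1}$, which lies in an arbitrary space. It also receives a reward $r_t\in[0,1]$ whose mean, given $\omega$ and the past, depends only on $(t,s_t,a_t)$. A policy acts on past observations and actions, and its value is $\mathbb E\sum_t r_t$. The kernels, the maps $\chi_t$ and the law of $\omega$ are unknown. We cover three families of problems.

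**Observable POMDPs:** Different distributions over states produce different distributions over symbols. No finite history need determine the state. This is our main case.

**Anchor Emissions:** Each state has a symbol that only it can emit, but emits that symbol only occasionally.

**Short-Term Decodability:** The last $k$ steps determine the state. The case $k=1$ contains the Exogenous Block MDP of Efroni et al. (2022a).

Our contributions are as follows. (i) We show that one condition, stability of the belief filter, suffices for learning under arbitrary exogenous noise. (ii) We construct *probes*, reweighted policies that reach every hidden state without correlating it with $\omega$. (iii) We learn probes for long segments from probes for segments of half the length. The error grows by a factor that does not depend on the memory of the filter, which yields a quasi-polynomial bound for observable POMDPs.

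### 1.1 Notation

We assume $H,A,O,|\Phi|\ge2$ and $\varepsilon\in(0,1)$, and put $n=SAH/\varepsilon$. We write $X\lesssim Y$ if $X\le n^cY$ for an absolute constant $c$. Inequalities between matrices are entrywise, and all maps are measurable.

A *path* on the segment $[u,v]$ is a sequence $w=(a_u,o_{u+1},\dots,a_{v-1},o_v)$. Let $P(w,s\mid z)$ be the probability of seeing the symbols of $w$ and ending in $s$, when $s_u=z$ and the actions of $w$ are played. Let $P(w\mid z)=\sum_sP(w,s\mid z)$.

A *policy on $[u,v]$* may be randomized and uses only what it sees within the segment. We write $\pi(w)$ for the probability that it chooses the actions of $w$ when shown the symbols of $w$. For a fixed $m\ge1$, the *window* $w_t$ is the path on $[t-m,t]$.

## 2. Related Work

### 2.1 Exogenous Noise

Efroni et al. (2022a) introduced the Exogenous Block MDP, in which one observation determines the state. Their polynomial guarantee requires nearly deterministic dynamics. Levine et al. (2024) learn from a single trajectory, assuming deterministic dynamics and a rapidly mixing exogenous process. Mhammedi et al. (2024) allow stochastic dynamics and obtain a polynomial bound, but their learner may reset to previously observed states. All three assume that the state is decodable.

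Wu et al. (2024) study the identification of the controllable state in deterministic finite-memory POMDPs with exogenous noise. We know of no earlier guarantee that is subexponential in $H$ for observable POMDPs with arbitrary exogenous noise.

### 2.2 Partial Observability

General POMDPs require exponentially many episodes (Krishnamurthy et al., 2016), so some assumption is necessary. Observable POMDPs can be learned from polynomially many episodes (Jin et al., 2020; Liu et al., 2022) and in quasi-polynomial time (Golowich et al., 2022b). Guo et al. (2023) allow rich observations when the transitions have low rank. To apply these results to our model, one must include the exogenous process in the state. The bounds then depend on its size or rank, which we leave unrestricted.

### 2.3 Techniques

The one substantial external result that we use is the filter stability theorem of Golowich et al. (2022a), restated in Appendix E. Several ideas also have precedents.

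- Xie et al. (2023) observed that maximal reaching probabilities dominate all policies in an Exogenous Block MDP.
- Policies indexed by a decoded future observation appear in multi-step inverse kinematics (Mhammedi et al., 2023).
- Weighted average Bellman errors were used by Xie and Jiang (2020).
- Choosing the smallest surviving value function follows the linear programming view of dynamic programming (de Farias and Van Roy, 2003).
- Our recursion on halves is in the style of Savitch (1970).

## 3. Sufficient Conditions for Learnability

The learner knows $S,A,O,H$ and a finite class $\Phi$ of maps from observations to $[O]$. Throughout, we assume the following.

**(A)** Some $\phi^*\in\Phi$ satisfies $\phi^*(\chi_t(o,\omega))=o$ for all $t,o,\omega$.

For fixed $\omega$, every policy is a policy on the symbols. Under **(A)**, the optimal value is therefore that of the underlying POMDP.

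The second condition says that a window of known length $m$ nearly determines the posterior of the state.

**(B)** There are maps $\beta_t$ from windows to distributions over states such that, for all $t\ge m$, all states $z$ at time $t-m$ and all policies $\pi$ on $[t-m,t]$,

$$
\sum_{w,s}\pi(w)\,\big|P(w,s\mid z)-P(w\mid z)\beta_t(s\mid w)\big|\le\eta .
$$

The maps $\beta_t$ are unknown. Our three families are defined by the following conditions.

**(B1)** $\|\mathbb O_tb-\mathbb O_tb'\|_1\ge\gamma\|b-b'\|_1$ for all $t$ and all distributions $b,b'$ over states, where $\mathbb O_tb=\sum_sb(s)\mathbb O_t(\cdot\mid s)$.

**(B2)** At each time, each state emits with probability at least $\alpha$ a symbol that no other state emits.

**(B3)** The last $k$ steps of every possible trajectory determine the state.

**Proposition 1.** *For every $\eta\in(0,1)$, condition **(B)** holds with $m=\mathcal O(\gamma^{-4}\log(2S/\eta))$ under **(B1)**, with $m=\lceil\alpha^{-1}\ln(2/\eta)\rceil$ under **(B2)**, and with $m=k$ under **(B3)**.*

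One might try to treat windows as states and reduce to the decodable case. However, windows are Markov only up to an error $e^{-\Omega(\gamma^4m)}$, and there are $(AO)^m$ of them. An analysis that multiplies this error even by $A^m$ gives nothing. In our analysis, the number of windows affects the sample size but never multiplies $\eta$.

## 4. Algorithms for the Population Case

In this section, an oracle supplies certain expectations to a prescribed accuracy. Section 5 replaces the oracle by samples.

### 4.1 Background

We first turn reward maximization into a reaching problem.

**Lemma 1.** *After increasing $S$ and $O$ by at most three, and preserving **(A)** and **(B)**, we may assume the following. Time runs over $[0,H+2m]$, and the first and last $m$ actions have no effect. The goal is to maximize, to within $\varepsilon/H$, the probability of the symbols of a known path $y_{\rm win}$ on the last $m$ steps. Every decoder reads these steps correctly.*

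A *strategy* on $[u,v]$ is a nonnegative function $\sigma$ of $(a_u,x_{u+1},\dots,a_{v-1},x_v)$. Policies are strategies, and so are policies whose trajectories are reweighted afterwards. Once $\omega$ is fixed, $\sigma$ is a function $\sigma^\omega$ of the path, with *kernel*

$$
K^\omega_\sigma(z,s)=\sum_w\sigma^\omega(w)P(w,s\mid z).
$$

We concatenate strategies on adjacent segments by multiplying them, and their kernels then multiply as matrices. Products of sets of strategies are taken elementwise.

The *envelope* $E_{u,v}(z,s)$ is the largest probability of moving from $z$ to $s$ under a policy on $[u,v]$ that reads the symbols.

Conditionally on $s_k=s$, the continuation of a policy is itself a policy on $[k,v]$: draw the earlier path from its conditional law and carry on. We call this the *restart* of the policy at $s$. It follows that, for every policy $\pi$ and every $\omega$,

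$$
K^\omega_\pi\le E_{u,v}\le E_{u,k}E_{k,v}.\tag{1}
$$

### 4.2 Probes

A policy that uses a wrong decoder correlates the state with $\omega$. A probe is a set of strategies, one of which avoids this correlation and still reaches every state.

**Definition 1.** A *start family* at time $u$ is a finite set $\mathcal N$ of strategies on $[0,u]$ such that $\nu^\omega(z):=K_\nu^\omega(s_0,z)$ sums over $z$ to at most one, for all $\nu\in\mathcal N$ and all $\omega$.

**Definition 2.** A *probe of mass $M$* on $[u,v]$ is a finite set $\Sigma$ of strategies whose kernels have row sums at most $M$ for every $\omega$. It is *$\zeta$-accurate* for $\mathcal N$ if there are $\sigma^*\in\Sigma$ and a matrix $K^*\ge E_{u,v}$, independent of $\omega$ and with row sums at most $M$, such that

$$
\mathbb E_\omega\sum_z\nu^\omega(z)\,\|K^\omega_{\sigma^*}(z,\cdot)-K^*(z,\cdot)\|_1\le\zeta\qquad\text{for all }\nu\in\mathcal N .
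$$

The learner need not know which member is the accurate one.

For $1\le v-u\le2m$, let $\Sigma^{\rm sh}_{u,v}$ consist of all sums of $S^2$ deterministic policies that read the observations through a common decoder in $\Phi$. This probe has mass $S^2$ and is $0$-accurate. Indeed, use $\phi^*$, and for each $(z,s)$ take a policy $\pi_{z,s}$ that attains $E_{u,v}(z,s)$. On an empty segment, put $\Sigma^{\rm sh}_{u,u}=\{1\}$.

Longer segments are handled recursively. Let $B=3S^7$, and let $c_1$ be the constant in Proposition 3 below.

> **Algorithm 1** Probe$(u,v,\mathcal N,\zeta)$
> 1. If $v-u\le2m$, return $\Sigma^{\rm sh}_{u,v}$.
> 2. $G\leftarrow$ Code$(u,v,\mathcal N,\zeta/n^{c_1})$.
> 3. Return $\{2S^2\sigma G\sigma':\ \sigma\in\Sigma^{\rm sh}_{u,u+m},\ \sigma'\in\Sigma^{\rm sh}_{v-m,v}\}$.

> **Algorithm 2** Pair$(u,v,\mathcal N,\zeta)$
> 1. $k\leftarrow\lfloor(u+v)/2\rfloor$ and $\Sigma_1\leftarrow$ Probe$(u,k,\mathcal N,\zeta/(2B))$.
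> 2. $\Sigma_2\leftarrow$ Probe$(k,v,\mathcal N\Sigma_1/B,\zeta/(2B))$.
> 3. Return $\Sigma_1\Sigma_2$.

Pair doubles the length of a probe but squares its mass. The subroutine Code brings the mass back to $B$.

### 4.3 Tests and Candidates

Fix a segment with $2m<v-u\le H+2m$, and put $u'=u+m$ and $v'=v-m$. A *target* is a path $y$ on $[v',v]$. Let $p(y)=\sum_sP(y\mid s)$. Although there are $(AO)^m$ targets, every policy $\pi$ on $[v',v]$ satisfies

$$
\sum_y\pi(y)p(y)\le S.\tag{2}
$$

For $u'\le t\le j<v'$, write $j_0=\max(t,j-m)$. Code uses probes of mass $B^2$, namely $I_t$ on $[u,t-m]$, $M_{t,j}$ on $[t,j_0]$ and $U_j$ on $[j,v']$. A *test* of type $(t,j)$ weights an episode by the following factors.

| $[0,u]$ | $[u,t-m]$ | $[t-m,t]$ | $[t,j_0]$ | $[j_0,j]$ | $[j,v']$ | $[v',v]$ |
|---|---|---|---|---|---|---|
| $\nu\in\mathcal N$ | $\sigma_1\in I_t$ | $\pi_1$ | $\sigma_2\in M_{t,j}$ | $\pi_2$ | none | $\pi_3$ |

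Here $\pi_1,\pi_2,\pi_3$ are policies on their segments, which we call the three *blocks*. The choice of $\pi_1$ may depend on the whole third block, and the choice of $\pi_2$ may depend on the first and third. There is one further factor $f\in[0,1]$, an arbitrary function of the three blocks. The factors $\pi_1,\pi_2,\pi_3,f$ read observations only through three decoders chosen from $\Phi$.

A test is *diagonal* if $j=t$ and it uses at most two decoders. It is *deterministic* if its three policies are deterministic and $f$ is $\{0,1\}$-valued.

We identify a test with the measure

$$
\mu^\omega(w,s,y)=\sum_{h}(\nu\sigma_1\pi_1\sigma_2\pi_2\pi_3f)^\omega(h,y)\,P(h,s\mid s_0),
$$

where $h$ ranges over paths on $[0,j]$ whose last window is $w$. Let $\mu^a$ be the measure at time $j+1$ obtained by then playing $a$. For a function $F$ of $(w,s,y,\omega)$, put

$$
\langle\mu,F\rangle=\mathbb E_\omega\sum_{w,s,y}\mu^\omega F,\qquad \|\mu\|=\mathbb E_\omega\sum_{w,s,y}|\mu^\omega|\,p(y).
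$$

A *candidate* $c$ consists of a decoder $\phi\in\Phi$ and, for $u'\le j<v'$, a strategy $\psi_j\in U_j$ and a table $q_j(w,a,y)$ with entries in $[0,1]\cap\zeta\mathbb Z$. Given $\omega$, let $\hat w,\hat y$ be what $\phi$ reads when the true paths are $w,y$. Define the following functions of $(w,s,y,\omega)$:

$$
Q^c_j(a)=q_j(\hat w,a,\hat y)\sum_{s'}K^\omega_{\psi_j}(s,s')P(y\mid s'),\qquad V^c_j=\max_aQ^c_j(a),\qquad V^c_{v'}=P(y\mid s).
$$

They take values in $[0,B^2p(y)]$. The learner cannot evaluate them pointwise. However, $\langle\mu,Q_j^c(a)\rangle$ and $\langle\mu^a,V^c_{j+1}\rangle$ are expected total masses of known strategies on $[0,v]$, so they can be estimated.

### 4.4 The Code Algorithm

Let $\tau=\varepsilon/(2H^2)$. For $q\in\mathbb R_+^A$, let $g(q)$ be the distribution over actions proportional to $(q_a-(1-\tau)\max q)_+$, and let $g(0)$ be uniform.

> **Algorithm 3** Code$(u,v,\mathcal N,\zeta)$
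> 1. For each $t$: $I_t\leftarrow$ Pair$(u,t-m,\mathcal N,\zeta)$.
> 2. For each $t\le j$: $M_{t,j}\leftarrow$ Pair$(t,j_0,\ \mathcal NI_t\Sigma^{\rm sh}_{t-m,t}/(S^2B^2),\ \zeta)$.
> 3. For $u'\le k<v'$: $U_k\leftarrow$ Pair$(k,v',\mathcal N_k,\zeta)$. Here $\mathcal N_k$ is the union of the sets $\mathcal NI_t\Sigma^{\rm sh}_{t-m,t}M_{t,j}\Sigma^{\rm sh}_{j_0,k}/(S^4B^4)$ over all types $(t,j)$ with $j\in\{k-1,k\}$.
> 4. Estimate $\langle\mu,Q^c_j(a)\rangle$ and $\langle\mu^a,V^c_{j+1}\rangle$ to within $\zeta$, for all deterministic tests $\mu$, candidates $c$ and actions $a$.
> 5. Discard $c$ if these two estimates ever differ by more than $10SB^6\zeta$.
> 6. Choose a survivor $\hat c$ that minimizes the largest estimate of $\langle\mu,Q_t^{\hat c}(a)-Q_t^c(a)\rangle$, over survivors $c$, deterministic diagonal tests $\mu$ and actions $a$. If there is no survivor, choose any candidate.
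> 7. With the decoder and tables of $\hat c$, return $G=\prod_{t=u'}^{v'-1}g(q_t(\hat w_t,\cdot,\hat y))_{a_t}$.

To state the guarantee, suppose that $s_t\sim b$, a policy is run until $v'$, and then the actions of $y$ are played. Let $V_t(b,y)$ be the largest possible probability of seeing the symbols of $y$. Define $Q_t(b,a,y)$ in the same way, with first action $a$. As functions of $(w,y)$, put

$$
\tilde Q_t(a)=Q_t(\beta_t(\cdot\mid w),a,y),\qquad\tilde V_t=V_t(\beta_t(\cdot\mid w),y).
$$

The *ideal policy* for $y$ plays $g(\tilde Q_t(\cdot))$. The *learned policy* plays $g(q_t(\hat w_t,\cdot,\hat y))$.

Fix policies $\pi$ on $[u,u']$ and $\pi'$ on $[v',v]$ that read the symbols. Start from $z$, run $\pi$, run the ideal policy for $y$, and play the actions of $y$. Let $P^*_z(y,s)$ be the probability of seeing the symbols of $y$ and ending in $s$. Define $\hat P^\omega_z(y,s)$ likewise for the learned policy.

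**Proposition 2.** *Suppose that $\eta\le\zeta$, that lines 1–3 return $\zeta$-accurate probes of mass $B^2$, and that line 4 succeeds. Then for all such $\pi,\pi'$ and all $\nu\in\mathcal N$,*

$$
\mathbb E_\omega\sum_{z,y,s}\nu^\omega(z)\,\pi'(y)\,\big|\hat P^\omega_z(y,s)-P^*_z(y,s)\big|\lesssim\zeta .
$$

The proof has three parts. First, a candidate built from $\phi^*$ survives and matches $\tilde Q$. Second, no survivor lies appreciably below $\tilde Q$ on any diagonal test, because the probes can imitate a near-optimal policy started from that test. Line 6 therefore selects a candidate that also matches $\tilde Q$. Third, such a candidate has nearly the right ratios between action values, so it nearly follows the ideal policy. Its decoder need not resemble $\phi^*$.

**Proposition 3.** *Probe always returns a probe of mass $B$, and Pair one of mass $B^2$. Moreover:*

1. *There is an absolute constant $c_1$ such that Probe$(u,v,\mathcal N,\zeta)$ is $\zeta$-accurate whenever its call to Code meets the hypotheses of Proposition 2.*
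2. *Pair$(u,v,\mathcal N,\zeta)$ is $\zeta$-accurate whenever its two calls to Probe attain their requested accuracy.*

## 5. Estimators for the Finite Sample Setting

We implement line 4 by importance sampling with fresh episodes. For each type $(t,j)$, a single policy serves all tests and candidates. It plays uniformly on the blocks and on short probes. On a long probe, it plays uniformly for the first and last $m$ steps, and in between runs the learned policy for a uniformly random label $\hat y$.

> **Algorithm 4** Learn
> 1. Pass to the form in Lemma 1.
> 2. Run Code$(0,H+2m,\{1\},n^{-c_2})$, for a large absolute constant $c_2$.
> 3. Return the learned policy for the label $y_{\rm win}$.

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that **(A)** and **(B)** hold with $\eta\le n^{-C\log H}$. Then, with probability at least $1-\delta$, Learn returns an $\varepsilon$-optimal policy after at most*

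$$
\big(n\,(AO)^m\big)^{C\log H}\,\log(|\Phi|/\delta)
$$

*episodes.*

Substituting the window lengths from Proposition 1 gives the bounds for our three families.

**Corollary 1.** *Under **(A)** and **(B1)**, an $\varepsilon$-optimal policy can be learned with probability at least $1-\delta$ from*

$$
\exp\!\Big(\mathcal O\big(\gamma^{-4}\log(AO)\,\log^2H\,\log(SAH/\varepsilon)\big)\Big)\,\log(|\Phi|/\delta)
$$

*episodes. Under **(A)** and **(B2)**, the same holds with $\alpha^{-1}$ in place of $\gamma^{-4}$. Under **(A)** and **(B3)**, $(n(AO)^k)^{\mathcal O(\log H)}\log(|\Phi|/\delta)$ episodes suffice.*

## 6. Discussion

For every fixed $\gamma$, partial observability and exogenous noise together do not force exponential dependence on the horizon. This holds without resets, without nearly deterministic dynamics, and without any Markov or mixing assumption on the noise. The learned policy uses a single decoder and remembers only $m$ steps.

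The bound is not polynomial. Each of the $\log H$ levels of recursion loses a polynomial factor in accuracy, and we do not know whether this is necessary. Nor do we know whether $1/\gamma$ must appear in the exponent, as it does not when the noise is absent. Finally, the guarantee is statistical only, since Code enumerates decoders and tables.

## Appendix A. Outline of Appendices

Appendix B proves the preliminary results. Appendix C proves Propositions 2 and 3, and Appendix D proves Theorem 1. Appendix E states the external result that we use.

## Appendix B. Preliminary Results

**Proof of Proposition 1.** The sum in **(B)** is the expected distance between $\beta_t(\cdot\mid w_t)$ and the posterior of $s_t$ given $s_{t-m}=z$ and $w_t$.

Under **(B1)**, let $\beta_t$ be the filter started from the uniform distribution at time $t-m$. Apply Theorem 2 to the POMDP that first moves deterministically to $z$ and then follows the segment $[t-m,t]$.

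Under **(B2)**, the window contains an anchor symbol with probability at least $1-e^{-\alpha m}$. On this event the posterior does not depend on $z$, and we take it as $\beta_t$. The expected distance is at most $2e^{-\alpha m}$.

Under **(B3)**, delete the unreachable states at each time, and let $\beta_t$ be the point mass at the decoded state. ∎

**Proof of Lemma 1.** The learner simulates a modified process with two new absorbing states, win and lose, each with its own symbol. At original step $t$, if it has not yet stopped, it stops with probability $1/(H-t)$. On stopping, it discards $x_{t+1}$ and moves to win with probability $r_t$, and otherwise to lose.

The new transitions depend only on the time, state and action. The stopping time is uniform and independent of the original process, so the probability of winning is the value divided by $H$.

Prepend $m$ steps that lead to $s_0$ and emit an idle symbol, and append $m$ steps in the absorbing states. Extend every decoder to read the three new observations correctly. Let $y_{\rm win}$ repeat action $1$ and the symbol win.

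If a window contains an idle symbol or ends in win or lose, it determines the posterior exactly. The other windows keep their posteriors, and their probabilities can only decrease. Hence **(B)** is preserved. ∎

For the next two lemmas, start from a fixed state at time $r$ and run a policy on the symbols. Let $b_k$ be the posterior of $s_k$ given the path on $[r,k]$. For $k\ge r+m$, let $e_k=\|b_k-\beta_k(\cdot\mid w_k)\|_1$.

**Lemma 2.** *$\mathbb E\,e_k\le\eta$.*

**Proof.** Condition also on $s_{k-m}$. By **(B)**, the resulting posterior is at expected distance at most $\eta$ from $\beta_k(\cdot\mid w_k)$. Since $b_k$ is its conditional expectation given the path, Jensen's inequality applies. ∎

**Lemma 3.** *The functions $Q_k(\cdot,a,y)$ and $V_k(\cdot,y)$ take values in $[0,p(y)]$ and are $p(y)$-Lipschitz in $\ell_1$. Suppose that from time $t\ge r+m$ until $v'$, the policy uses only actions with $\tilde Q_k(a)\ge(1-\tau')\tilde V_k$. Then, given the path up to $t$, the probability of seeing $y$ is at least*

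$$
(1-\tau')^HV_t(b_t,y)-2p(y)\sum_{k=t}^{v'-1}\mathbb E[e_k\mid\text{path up to }t].
$$

**Proof.** Both functions are maxima of linear functions of the belief with coefficients in $[0,p(y)]$. This gives the first claim. Consequently,

$$
\mathbb E[V_{k+1}(b_{k+1},y)\mid\text{path up to }k,\ a_k]=Q_k(b_k,a_k,y)\ge(1-\tau')V_k(b_k,y)-2p(y)e_k .
$$

Iterate this inequality. At the end, $V_{v'}(b_{v'},y)$ is the conditional probability of seeing $y$. ∎

**Lemma 4.** *For $q,q'\in\mathbb R^A_+$, we have $\|g(q)-g(q')\|_1\max q\le(4A/\tau)\|q-q'\|_\infty$.*

**Proof.** The claim is immediate if $q=0$ or $q'=0$. Otherwise, the unnormalized vectors $d,d'$ that define $g(q),g(q')$ satisfy $\|d-d'\|_1\le2A\|q-q'\|_\infty$ and $\|d\|_1\ge\tau\max q$. Their normalizations differ by at most $2\|d-d'\|_1/\|d\|_1$. ∎

## Appendix C. The Population Case

In Sections C.1 and C.2 we assume the hypotheses of Proposition 2.

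Every test is a convex combination of deterministic tests with the same $\nu,\sigma_1,\sigma_2$ and the same decoders. To see this, draw deterministic versions of $\pi_1,\pi_2,\pi_3,f$ independently. Linear inequalities for deterministic tests therefore extend to all tests. In particular, every survivor $c$ and every test $\mu$ satisfy

$$
\big|\langle\mu,Q^c_j(a)\rangle-\langle\mu^a,V^c_{j+1}\rangle\big|\le12SB^6\zeta.\tag{3}
$$

### C.1 Lemmas

For a measure $\mu$ at time $k$, let $\mu_\beta^\omega(w,s,y)=\beta_k(s\mid w)\sum_{s'}\mu^\omega(w,s',y)$.

**Lemma 5.** *Let $\mu$ be a test of type $(t,j)$, or such a test followed by one action, and let $k\in\{j,j+1\}$ be the time at which it ends.*

1. *$\|\mu\|\le SB^4$ and $\|\mu-\mu_\beta\|\le SB^4\eta$.*
2. *If $k<v'$ and $(\sigma^*,K^*)$ witness the accuracy of $U_k$, then*
$$
\big\langle\mu,\ p(y)\,\|K^\omega_{\sigma^*}(s,\cdot)-K^*(s,\cdot)\|_1\big\rangle\le S^5B^4\zeta .
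$$
*If $\mu$ is a diagonal test, the same bound holds for each probe $M_{t,j'}$.*

**Proof.** Fix $\omega$ and $y$. Let $r=t-m$ if $j_0=t$, and let $r=j_0$ otherwise, so that $k\ge r+m$. Omitting $f$ and $\pi_3$, the paths up to time $r$ have total weight at most $B^4$. From time $r$ onward, a policy is run.

Given $s_r$ and the whole path, $s_k$ has law $b_k$, and $f\le1$ is a function of the path. Lemma 2 bounds the total weighted value of $e_k$ by $B^4\eta$. Multiply by $\pi_3(y)p(y)$ and sum using (2). This proves statement 1.

For statement 2, fix $\omega$ and $y$ again. By (1), the kernel of $\pi_1$ is at most the envelope, and hence at most the kernel of the accurate short strategy. The same holds for $\pi_2$ together with the appended action, whatever the first block is. By (2),

$$
\sum_{w,y}p(y)\mu^\omega(w,s,y)\le S\cdot S^4B^4\,\nu_0^\omega(s)
$$

for a member $\nu_0\in\mathcal N_k$ that does not depend on $\omega$. Now apply the accuracy of $U_k$. The argument for $M_{t,j'}$ is the same, with the start family of line 2. ∎

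**Lemma 6.** *Some survivor $c^*$ satisfies $|\langle\mu,Q_j^{c^*}(a)-\tilde Q_j(a)\rangle|\le3SB^6\zeta$ for all tests $\mu$ and actions $a$.*

**Proof.** Use the decoder $\phi^*$, and let $(\psi_j,K_j^*)$ witness the accuracy of $U_j$. Put

$$
N_j(w,y)=\sum_{z,s}\beta_j(z\mid w)K^*_j(z,s)P(y\mid s).
$$

Since $K^*_j\ge E_{j,v'}$, we have $\tilde Q_j(a)\le N_j\le B^2p(y)$. Let $q_j$ be $\tilde Q_j(a)/N_j$ rounded down to the grid, with $0/0=0$.

In $\langle\mu,Q^{c^*}_j(a)\rangle$, first replace $K^\omega_{\psi_j}$ by $K^*_j$, then replace $\mu$ by $\mu_\beta$, and then undo the rounding. The result is $\langle\mu,\tilde Q_j(a)\rangle$. By Lemma 5, these steps cost at most $S^5B^4\zeta$, $SB^6\eta$ and $SB^6\zeta$. This gives the stated bound.

The same steps give $|\langle\mu^a,V^{c^*}_{j+1}-\tilde V_{j+1}\rangle|\le3SB^6\zeta$. When $j+1=v'$, only the second step is needed.

Finally, the beliefs in the proof of Lemma 5 satisfy $Q_j(b_j,a,y)=\mathbb E[V_{j+1}(b_{j+1},y)\mid s_r,\text{path},a]$. Lemmas 2 and 3 then give

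$$
|\langle\mu,\tilde Q_j(a)\rangle-\langle\mu^a,\tilde V_{j+1}\rangle|\le2SB^4\eta .
$$

So the true difference examined in line 5 is at most $8SB^6\zeta$, and its estimate is at most $10SB^6\zeta$. Hence $c^*$ survives. ∎

**Lemma 7.** *Every survivor $c$, diagonal test $\mu$ of type $(t,t)$ and action $a$ satisfy $\langle\mu,\tilde Q_t(a)-Q^c_t(a)\rangle\lesssim\zeta$.*

**Proof.** For each target $y$, define a *comparator* policy. It plays $a$ at time $t$, and a fixed maximizer of $\tilde Q_j(\cdot)$ at each later time $j$.

Let $\lambda_t=\mu_\beta$, and let $\lambda_j$ be the measure obtained by running the comparator from $\lambda_t$ until time $j$. Let $\lambda_{j,a'}$ be the restriction of $\lambda_j$ to those $(w,y)$ at which the comparator plays $a'$. Then $\lambda_{j+1}=\sum_{a'}(\lambda_{j,a'})^{a'}$.

**Step 1:** *For $t\le j<v'$ and each $a'$, there are a test $\mu'$ of type $(t,j)$ and a number $\kappa\in\{1,S\}$ with $\|\kappa\mu'-\lambda_{j,a'}\|\lesssim\zeta$.*

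The test $\mu'$ keeps all the factors of $\mu$ and uses $\phi^*$ as its third decoder. Its factor $f$ also includes the indicator that the comparator plays $a'$ at time $j$.

If $j\le t+m$, let $\pi_2$ be the comparator and take $\kappa=1$. Running a policy does not increase $\|\cdot\|$, so the distance is at most $\|\mu-\mu_\beta\|\lesssim\zeta$.

Now let $j>t+m$, so that $j_0=j-m$. Fix the first block $w$ and the target $y$. Run the comparator from the window $w$ with $s_t\sim\beta_t(\cdot\mid w)$. Let $d_0(s)$ be the law of $s_{j_0}$, and let $\pi^s$ be the restart at $s$. The law of the window and state at time $j$ is

$$
d(w',s')=\sum_sd_0(s)\,\pi^s(w')\,P(w',s'\mid s).
$$

Let $(\sigma_2,K^*)$ witness the accuracy of $M_{t,j}$, and put $k_0(s)=\sum_z\beta_t(z\mid w)K^*(z,s)$. By (1), $d_0\le k_0$. Define

$$
\pi_2=\frac1S\sum_s\pi^s,\qquad \rho(w',s')=\sum_sk_0(s)\,\pi_2(w')\,P(w',s'\mid s),
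$$

adding arbitrary policies to the average if there are fewer than $S$ restarts. The marginals on $w'$ satisfy $d(w')\le S\rho(w')$. We may therefore multiply $f$ by $f'=d(w')/(S\rho(w'))\in[0,1]$. This completes the definition of $\mu'$.

In $\mu'$, replace $K^\omega_{\sigma_2}$ by $K^*$, and then replace $\mu$ by $\mu_\beta$. By Lemma 5, both changes have norm $\lesssim\zeta$. For each $(w,y)$, the measure of $(w',s')$ is now $f'\rho$, up to the indicator of $a'$.

The measures $Sf'\rho$ and $d$ have the same marginal on $w'$. By **(B)**, they lie within $SB^2\eta$ and $\eta$, respectively, of $d(w')\beta_j(s'\mid w')$ in $\ell_1$. Since $\|\mu\|\le SB^4$, Step 1 follows with $\kappa=S$.

**Step 2:** Recall that $Q^c$ and $V^c$ are at most $B^2p(y)$. By Step 1 and (3), each quantity $J_j=\sum_{a'}\langle\lambda_{j,a'},Q^c_j(a')\rangle$ satisfies

$$
\big|J_j-\langle\lambda_{j+1},V^c_{j+1}\rangle\big|\lesssim\zeta .
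$$

For $j+1<v'$ we also have $\langle\lambda_{j+1},V^c_{j+1}\rangle\ge J_{j+1}$, because $V^c$ is a maximum over actions. Furthermore, $|J_t-\langle\mu,Q^c_t(a)\rangle|\le B^2\|\mu-\mu_\beta\|$. Chaining at most $H$ of these inequalities gives

$$
\langle\lambda_{v'},V^c_{v'}\rangle-\langle\mu,Q_t^c(a)\rangle\lesssim\zeta .
$$

**Step 3:** The first term is the total weight with which the comparator, started from $\mu_\beta$, sees its target. Starting from $\mu$ instead changes this weight by at most $\|\mu-\mu_\beta\|$.

Apply Lemma 3 with $r=t-m$ and $\tau'=0$ from time $t+1$. Given the path up to $t$, the probability of seeing $y$ is at least $\tilde Q_t(a)$ minus the conditional expectation of $2p(y)\sum_{k=t}^{v'-1}e_k$. By Lemma 2 and (2), the total weight is at least $\langle\mu,\tilde Q_t(a)\rangle-2HSB^4\eta$. Combining this with Step 2 proves the lemma. ∎

### C.2 Proof of Proposition 2

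**Step 1: The chosen candidate matches $\tilde Q$.** By Lemmas 6 and 7, the objective of $c^*$ in line 6 is $\lesssim\zeta$. So is the objective of $\hat c$. Comparing $\hat c$ with the survivor $c^*$ gives $\langle\mu,Q^{\hat c}_t(a)-\tilde Q_t(a)\rangle\lesssim\zeta$. Together with Lemma 7, every diagonal test satisfies

$$
|\langle\mu,Q^{\hat c}_t(a)-\tilde Q_t(a)\rangle|\lesssim\zeta.\tag{4}
$$

**Step 2: The policies agree on diagonal tests.** Let $\theta(a)=q_t(\hat w,a,\hat y)/\sum_{a'}q_t(\hat w,a',\hat y)$, taken to be uniform if the denominator vanishes. The second factor in the definition of $Q^{\hat c}_t(a)$ does not depend on $a$. Hence $Q^{\hat c}_t(a)=\theta(a)\sum_{a'}Q^{\hat c}_t(a')$, and

$$
Z(a):=\tilde Q_t(a)-\theta(a)\sum_{a'}\tilde Q_t(a')=(\tilde Q_t-Q^{\hat c}_t)(a)-\theta(a)\sum_{a'}(\tilde Q_t-Q^{\hat c}_t)(a').
$$

Both $\theta(a)$ and $Z(a)$ are functions of the blocks as read by $\phi^*$ and by the decoder of $\hat c$.

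Let $\mu$ be a diagonal test that uses only $\phi^*$. Multiplying its factor $f$ by $\mathbf 1\{\pm Z(a)>0\}$, or by this indicator times $\theta(a)$, gives another diagonal test. So (4) implies $\langle\mu,|Z(a)|\rangle\lesssim\zeta$.

Define

$$
D_t=\big\|g(q_t(\hat w,\cdot,\hat y))-g(\tilde Q_t(\cdot))\big\|_1\,\tilde V_t\ \in[0,2p(y)].
$$

Since $g$ is invariant under positive scaling, Lemma 4 gives $D_t\le(4A/\tau)\max_a|Z(a)|$. Therefore

$$
\langle\mu,D_t\rangle\lesssim\zeta.\tag{5}
$$

**Step 3: The trajectories agree.** Fix $\omega$, $y$ and $z$. Consider the hybrid policies that are ideal up to some time and learned afterwards. After any action at time $t$, the probability of seeing $y$ is at most $V_t(b_t,y)\le\tilde V_t+p(y)e_t$. Comparing consecutive hybrids and using Lemma 2 gives

$$
\sum_s|\hat P_z^\omega(y,s)-P_z^*(y,s)|\le\sum_{t=u'}^{v'-1}\Big(\sum_wd^{z,y}_t(w)D_t+2p(y)\eta\Big),\tag{6}
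$$

where $d_t^{z,y}$ is the law of $w_t$ under $\pi$ followed by the ideal policy.

Let $\pi^{z,s,y}$ be the restart of that policy at $s_{t-m}=s$. Let $\pi_1$ be the uniform mixture of these restarts over $(z,s)$. It depends on $y$, as a test allows. Let $(\sigma_1,K^*)$ witness the accuracy of $I_t$. By (1),

$$
d_t^{z,y}(w)\le S^2\sum_sK^*(z,s)\,\pi_1(w)\,P(w\mid s).
$$

Multiply by $\nu^\omega(z)\pi'(y)D_t$, sum over $z,y,w$, and average over $\omega$. By (2) and the accuracy of $I_t$, replacing $K^*$ by $K_{\sigma_1}^\omega$ costs at most $2S^3\zeta$.

What remains is $S^2\langle\mu,D_t\rangle$ for the diagonal test with factors $\nu$, $\sigma_1$, $\pi_1$, $\pi_3=\pi'$ and $f=1$. The proposition now follows from (5), (6) and (2). ∎

### C.3 Proof of Proposition 3

**Mass.** For fixed $\omega$ and $y$, the factor $G$ is a policy. Each of $\sigma,\sigma'$ is a sum of $S^2$ policies. By (2), the kernel of $2S^2\sigma G\sigma'$ has row sums at most $2S^2\cdot S^4\cdot S\le B$. Concatenating two probes gives mass $B^2$.

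**Statement 1.** Short probes are exact, so consider a long segment, and let $\zeta'$ be the parameter passed to Code. Take $\sigma$ and $\sigma'$ to be the accurate short strategies. Let $K^\circ$ be the kernel of $2S^2\sigma G\sigma'$ with the learned policies replaced by the ideal ones. It is independent of $\omega$ and has row sums at most $2S^7$.

Summing Proposition 2 over the $S^4$ pairs $(\pi,\pi')$ shows that the actual kernel is within $\lesssim\zeta'$ of $K^\circ$, in the sense of Definition 2. It remains to compare $K^\circ$ with the envelope.

Fix $(z,s)$. By (1), there are states $z_1,s_1$ such that

$$
E_1E_2E_3\ge E_{u,v}(z,s)/S^2,\qquad E_1=E_{u,u'}(z,z_1),\quad E_2=E_{u',v'}(z_1,s_1),\quad E_3=E_{v',v}(s_1,s).
$$

In $K^\circ(z,s)$, keep only the term with $\pi=\pi_{z,z_1}$ and $\pi'=\pi_{s_1,s}$. We have $V_{u'}(b,y)\ge b(z_1)E_2P(y\mid s_1)$ and $\mathbb E\,b_{u'}(z_1)=E_1$. Since $(1-\tau)^H\ge\frac12$, Lemmas 2 and 3 give

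$$
P^*_z(y):=\sum_{s'}P^*_z(y,s')\ge\tfrac12E_1E_2P(y\mid s_1)-2H\eta\,p(y).
$$

Next, $P^*_z(y,s)=\sum_{s'}c_y(s')P(y,s\mid s')$ for some coefficients $c_y(s')\in[0,1]$. Applying **(B)** from each $s'$ gives

$$
\sum_y\pi'(y)\,\big|P^*_z(y,s)-P^*_z(y)\beta_v(s\mid y)\big|\le S\eta .
$$

Applying **(B)** from $s_1$ gives $\sum_y\pi'(y)P(y\mid s_1)\beta_v(s\mid y)\ge E_3-\eta$. Combining these bounds with (2),

$$
K^\circ(z,s)\ge2S^2\big(\tfrac12E_1E_2E_3-4HS\eta\big)\ge E_{u,v}(z,s)-8HS^3\eta .
$$

Let $K^*$ be the entrywise maximum of $K^\circ$ and $E_{u,v}$. Its row sums are at most $2S^7+S\le B$, and each of its rows is within $8HS^4\eta$ of the corresponding row of $K^\circ$. The probe is therefore $n^{c_1}\zeta'$-accurate for an absolute constant $c_1$. None of these bounds depends on $c_1$, so the choice $\zeta'=\zeta/n^{c_1}$ is not circular.

**Statement 2.** Let $K_i^\omega$ and $K_i^*$ be the kernels that witness the accuracy of the two halves. Then

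$$
K_1^\omega K_2^\omega-K^*_1K^*_2=K_1^\omega(K_2^\omega-K_2^*)+(K_1^\omega-K_1^*)K^*_2 .
$$

Each term contributes at most $B\cdot\zeta/(2B)$. For the first term, this follows from the choice of start family. For the second, it follows from the row sums of $K_2^*$. Finally, $K_1^*K_2^*\ge E_{u,v}$ by (1). ∎

## Appendix D. Estimation

**Proof of Theorem 1.** Put $N=n(AO)^m$.

**Size of the recursion.** Each call to Code calls Probe at most $6H^2$ times, on segments of length at most $\lceil(v'-u')/2\rceil$. So the depth is $\mathcal O(\log H)$, and there are $H^{\mathcal O(\log H)}$ calls in total.

The accuracy parameter shrinks by the factor $2Bn^{c_1}$ per level, so it is always at least $n^{-\mathcal O(\log H)}$. For large $C$, it is always at least $\eta$.

**Importance weights.** Call a set of strategies *$L$-samplable* if a known policy $\rho$ satisfies $\sigma\le L\rho$ for all its members.

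Short probes are $S^2A^{2m}$-samplable, using the uniform policy. Long probes are $2S^6A^{2m}(AO)^m$-samplable, using the policy in Section 5. Every probe has log-cardinality at most $N^{\mathcal O(1)}\log|\Phi|$.

Concatenation multiplies the values of $L$ and adds the log-cardinalities. A union of at most $2H$ sets costs a further factor $2H$ in $L$, by mixing their policies. Hence every start family in the recursion is $N^{\mathcal O(\log H)}$-samplable and has log-cardinality at most $N^{\mathcal O(1)}\log|\Phi|$.

**Line 4.** Condition on all earlier episodes, so that the probes are fixed. The strategies whose masses are needed in line 4 fall into $\mathcal O(H^2A)$ groups, according to the type of the test, the action, and which of the two quantities is estimated. Each group is $L$-samplable with $L=N^{\mathcal O(\log H)}$.

The expected total mass of a strategy $\sigma$ is the mean of the observable variable $\sigma/\rho\in[0,L]$ in an episode run with $\rho$.

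Every table in a test or a candidate has $N^{\mathcal O(1)}$ entries. So the logarithm of the number of quantities to estimate is at most $N^{\mathcal O(1)}\log(|\Phi|/\zeta)$. Apply Hoeffding's inequality and take a union bound over these quantities and over all calls. With $N^{\mathcal O(\log H)}\log(|\Phi|/\delta)$ episodes in total, every execution of line 4 succeeds with probability at least $1-\delta$.

**Correctness.** On this event, Propositions 2 and 3 show, by induction on segment length, that every probe attains its requested accuracy. Proposition 2 therefore applies to the top call.

Let $\pi'$ always play action $1$, and keep only the term $y=y_{\rm win}$. Every decoder reads this target correctly, so its learned policy is the one that Learn returns.

Let $W^*$ be the optimal probability of winning. By Proposition 2 and Lemmas 2 and 3, the returned policy wins with probability at least

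$$
(1-\tau)^HW^*-2HS\eta-n^{c-c_2},
$$

where $c$ is an absolute constant. Since $\tau H=\varepsilon/(2H)$, this is at least $W^*-\varepsilon/H$ for large $c_2$ and $C$. Lemma 1 completes the proof. ∎

## Appendix E. Previous Results

**Theorem 2** (Golowich et al., 2022a, Theorem 4.1). *There is an absolute constant $C_0$ with the following property. Consider a POMDP with $S$ states that satisfies **(B1)**, any policy, and an integer $m\ge C_0\gamma^{-4}\log(S/\eta)$. Let $b_t$ be the posterior of $s_t$ given the entire history. For $t>m$, let $\hat b_t$ be the posterior computed from the last $m$ actions and symbols, with a uniform prior at time $t-m$. Then $\mathbb E\|b_t-\hat b_t\|_1\le\eta$.*
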